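# A THREE-HALVES LAW FOR POST-STRATIFICATION OF FINITE-VALUED SIMULATION OUTPUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy can be gained from $n$ iid simulation runs by exploiting a stratum variable with known distribution, when the runs may be processed in any way. The strata are arbitrary, and the output takes $q<\infty$ values in $[0,1]$. Suppose that a 90% confidence interval is valid for every law, and has width at most $w\ge 1/n$ with probability 0.9 on some class of laws. We prove that the output can then be predicted from the stratum on that class, with mean square error $O(nw^2)$, after $O(n^{3/2}\log(qn))$ training runs. Asymptotic versions with sharp constants hold for intervals, and for unbiased estimators whose variance is uniformly $O(1/n)$. The exponent $3/2$ is best possible. In particular, there is an unbiased estimator with variance at most $(\mathrm{Var}\,X+o(1))/n$ for every binary output $X$, and with variance zero on a class for which prediction requires nearly $n^{3/2}$ runs. The dependence on $q$ in the bound for intervals cannot be removed.

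## 1. Introduction

Consider a simulation whose output $X$ has unknown mean $\alpha$, and in which each run also produces a random variable (rv) $J$ with known distribution $p$. If $J$ is the index of a stratum, post-stratification uses this knowledge by giving weight $p_i$ to the average output in stratum $i$. [Zheng and Glynn(2017)] show, under moment conditions, that this estimator obeys a central limit theorem with variance $\sigma^2\triangleq E\,\mathrm{Var}(X|J)$ even when there are infinitely many strata. They derive confidence intervals from it.

That limit is taken with the law held fixed. At a given sample size, all but finitely many strata are empty, and $\sigma^2$ may be far out of reach. Indeed, $\sigma^2=0$ when $J$ is the entire random input to the simulation. We ask what takes the place of $\sigma^2$ when $n$ independent and identically distributed (iid) runs $Z_k=(J_k,X_k)$ may be processed in any way at all.

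Let $J$ take values in an arbitrary measurable space. Let $X$ take values in a known set $\mathcal X\subset[0,1]$ with $2\le q<\infty$ elements and smallest gap $\Delta$. Thus $q=2$ when $\alpha$ is a probability, and $q=2^b$ for $b$-bit output. Write $\mathcal M$ for the set of laws $P$ of $(J,X)$ under which $J$ has distribution $p$. For $\mathcal C\subset\mathcal M$, put

$$r_N(\mathcal C)\triangleq\inf_{\hat f}\ \sup_{P\in\mathcal C}E_P\big(X-\hat f(J;Z_1,\dots,Z_N)\big)^2, \tag{1}$$

where $(J,X)$ is a fresh run. The error in (1) is $\sigma^2$ plus the error made in learning the stratum means from $N$ runs.

A possibly randomized compact interval $I$, computed from $n$ runs, is *valid* if $P(\alpha\in I)\ge0.9$ for all $P\in\mathcal M$. A width $w\ge1/n$ is *attainable* on $\mathcal C$ if some valid interval has $P(|I|\le w)\ge0.9$ for all $P\in\mathcal C$. Let $w_n(\mathcal C)$ be the infimum of the attainable widths. Throughout, $K$ denotes an absolute constant that may change from line to line.

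The standard way to get a short interval is to fit a predictor on half of the runs and use it as a control variate on the rest. The empirical Bernstein interval of [Maurer and Pontil(2009)] has width $O(\hat\sigma/\sqrt n+1/n)$, where $\hat\sigma^2$ is the sample variance of the bounded residuals. Markov's inequality then gives

$$n\,w_n(\mathcal C)^2\le K\big(r_{\lfloor n/2\rfloor}(\mathcal C)+1/n\big). \tag{2}$$

One might expect a converse saying that only what can be learned from $O(n)$ runs can be exploited. This is false. Theorem 1 gives the converse that does hold for every $p$ and every $\mathcal C$, namely

$$n\,w_n(\mathcal C)^2\ge r_N(\mathcal C)/K\qquad\text{for } N\ge Kn^{3/2}\log(qn). \tag{3}$$

Theorem 2 supplies the sharp asymptotic constant. It also treats point estimators whose mean square error is $O(1/n)$ uniformly on $\mathcal M$. Theorems 3 and 4 show that $n^{3/2}$ cannot be reduced. Some guarantee outside $\mathcal C$ is needed for any such converse, since $\alpha$ may be constant on $\mathcal C$. No smoothness, convexity or within-stratum noise is assumed. The results do not cover designed sampling, or the unbounded outputs of debiased multilevel Monte Carlo.

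Estimators built on learned control variates are studied by [Oates, Girolami and Chopin(2017)] and [Portier and Segers(2019)]. For lower bounds on smoothness classes, see [Novak(1988)]. The closest converses come from statistics. [Klaassen(1987)] shows that a locally asymptotically linear estimator yields a consistent estimator of its influence function. [Robins and Ritov(1997)] show that efficiency cannot be attained uniformly without smoothness. [Dalalyan, Golubev and Tsybakov(2006)] identify a second-order risk with a nonparametric risk in a Gaussian model, and [Mou, Wainwright and Bartlett(2022)] prove finite-sample local minimax bounds for sufficiently rich classes. We know of no earlier result that determines the training size needed for an arbitrary class. Our constructions use the familiar fact that collisions can make testing cheaper than learning; see [Goldreich and Ron(2016)].

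Section 2 develops the two estimates behind the lower bounds. Section 3 proves (3), and Section 4 obtains the sharp constants. Section 5 shows that antithetic strata attain the exponent $3/2$, and Section 6 explains why $q$ must appear.

## 2. Hiding a Shift in the Mean

Here is an informal reason for the exponent. Changing about $\sqrt n$ of the $n$ outputs moves the mean by $n^{-1/2}$. Suppose that the other runs expose a changed output with probability $\eta$. If $\eta\ll n^{-1/2}$, the changes go unnoticed, and no valid interval can be short. Otherwise, about $\sqrt n$ batches of $n$ runs expose a wrong value, so the output can be predicted. Propositions 1 and 2 make these alternatives precise.

Identify $P\in\mathcal M$ with its density $P(j,x)=P(X=x|J=j)$ relative to the product of $p$ and counting measure. Unmarked integrals over $z=(j,x)$ refer to this measure. A *prior* is a finitely supported distribution on $\mathcal M$. Let $\Theta$ be drawn from a prior, and let the runs be iid with law $\Theta$ given $\Theta$.

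Fix an integer $M\ge3n$ and $0<\eta\le1$. Put $g(z)=E\Theta(z)$, and let $g'(z)$ be the conditional expectation of $\Theta(z)$ given $M$ runs. The values about which these runs reveal little form the set

$$B\triangleq\Big\{z:\ g(z)>0,\ \ E\big(\sqrt{g'(z)}-\sqrt{g(z)}\big)^2\le\eta\, g(z)\Big\}. \tag{4}$$

Let $\bar x(j)$ be the $g$-weighted mean of $\{x:(j,x)\in B\}$, or $0$ if this set is empty. Set

$$s(j,x)=(x-\bar x(j))\mathbf 1_B(j,x),\qquad u=\int|s|g,\qquad v=\int s^2g. \tag{5}$$

Then $\sum_xs(j,x)g(j,x)=0$ for each $j$, and

$$u\le\min(\sqrt v,\ 2v/\Delta). \tag{6}$$

The second bound holds because $E|X-EX|\le E|X-X'|\le2\,\mathrm{Var}(X)/\Delta$ for iid $\mathcal X$-valued $X,X'$.

We now perturb the output. Let $s^\pm$ be the positive and negative parts of $s$, and put $a(j)=\sum_x(s^+g)(j,x)=\sum_x(s^-g)(j,x)$. For $0\le\theta\le1$, replace the output of a run $(j,x)$, with probability $\theta s^-(j,x)$, by a draw from the mass function $(s^+g)(j,\cdot)/a(j)$. This turns $P$ into $P_\theta=P+\theta LP\in\mathcal M$, where

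$$LP(j,x)=-(s^-P)(j,x)+\frac{(s^+g)(j,x)}{a(j)}\sum_y(s^-P)(j,y). \tag{7}$$

When $a(j)=0$, we have $s(j,\cdot)=0$ and set $LP(j,\cdot)=0$. Note that $Lg=sg$. Also, $LP$ vanishes off $B$ and sums to zero over $x$. Hence

$$\alpha(P_\theta)=\alpha(P)+\theta b(P),\qquad b(P)\triangleq\int x\,LP=\int s\,LP,\qquad Eb(\Theta)=v. \tag{8}$$

Of the $M$ runs, perturb $2n$ independently and call the results $Z_1,\dots,Z_{2n}$. Let $W$ consist of the other $M-2n$ runs, together with any auxiliary random numbers. Write $E_\theta$ for expectation in this experiment, and put

$$s_\theta=\frac{s}{1+\theta s},\qquad G=\sum_{k=1}^n\Big(s_\theta(Z_k)-\int s_\theta\,\Theta_\theta\Big).$$

**PROPOSITION 1.** *For every prior,*

$$E|b(\Theta)-v|\le\sqrt{v/n}+2v\sqrt\eta. \tag{9}$$

*If $0<\theta\le1/2$, then $E_\theta G^2\le2nv$, and every $Y=Y(W,Z_1,\dots,Z_n)$ with $|Y|\le1$ satisfies*

$$\Big|\frac{d}{d\theta}E_\theta Y-E_\theta[YG]\Big|\le4\sqrt{n\eta u/\theta}. \tag{10}$$

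*Proof.* We have $b(P)=\int\beta P$, where $\beta(j,x)$ is $s^-(j,x)$ times the mean increase caused by a replacement. So $0\le\beta\le1$, $\beta$ vanishes off $B$, and $\int\beta g=v$. The posterior mean $\int\beta g'$ estimates $b(\Theta)$ at least as well in mean square as the sample mean of $\beta$. Its mean square error is therefore at most $v/M$. On $B$, the Cauchy–Schwarz inequality gives $E|g'-g|\le2g\sqrt\eta$. These two facts prove (9).

The terms of $G$ are conditionally independent and centered, so

$$E_\theta G^2\le n\int s_\theta^2\,g(1+\theta s)\le2nv.$$

We turn to (10). Let $h_k$ be the conditional expectation of $\Theta$ given $W$ and $(Z_l:l\le2n,\ l\ne k)$. Since $LP=0$ wherever $P_\theta=0$, Bayes' formula gives

$$S_k\triangleq E_\theta\Big[\frac{L\Theta}{\Theta_\theta}(Z_k)\,\Big|\,W,Z_1,\dots,Z_{2n}\Big]=\frac{Lh_k}{h_k+\theta Lh_k}(Z_k).$$

Differentiating the product density shows that $\frac{d}{d\theta}E_\theta Y=\sum_{k\le n}E_\theta[YS_k]$. For $k>n$ we have $E_\theta[YS_k]=0$, because $\int L\Theta=0$. Subtract these $n$ zero terms, and write $S_k=s_\theta(Z_k)+D_k$. This yields

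$$\frac{d}{d\theta}E_\theta Y=E_\theta[YG]+E_\theta\Big[Y\Big(\sum_{k\le n}D_k-\sum_{k>n}D_k\Big)\Big].$$

The $D_k$ are dependent, but they are exchangeable. The cross terms therefore nearly cancel:

$$E_\theta\Big(\sum_{k\le n}D_k-\sum_{k>n}D_k\Big)^2=2n\big(E_\theta D_1^2-E_\theta D_1D_2\big)\le4nE_\theta D_1^2.$$

It remains to show that $E_\theta D_1^2\le4\eta u/\theta$.

On $B$, put $\zeta=h_1/g$. Where $a(j)>0$, put $\xi(j)=\sum_y(s^-g\zeta)(j,y)/a(j)$. The perturbed runs are randomized functions of the original runs, so $h_1$ is a conditional expectation of $g'$. Also, $\xi(j)$ is a convex combination of values of $\zeta$. Since $(\sqrt t-1)^2$ is convex in $t$, (4) implies that

$$E_\theta(\sqrt\zeta-1)^2\le\eta,\qquad E_\theta(\sqrt\xi-1)^2\le\eta.$$

Where $s\le0$, we have $Lh_1=sh_1$, so $D_1=0$. Where $s>0$, the conditional density of $Z_1$ given the other observations is $g(\zeta+\theta s\xi)$, and

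$$D_1=\frac{s(\xi-\zeta)}{(\zeta+\theta s\xi)(1+\theta s)}.$$

Now use $\zeta+\theta s\xi\ge\theta s(\zeta+\xi)$, reading $0/0$ as $0$. We get

$$E_\theta D_1^2\le\frac1\theta\int s^+g\ E_\theta\frac{(\xi-\zeta)^2}{\xi+\zeta}\le\frac2\theta\int s^+g\ E_\theta(\sqrt\xi-\sqrt\zeta)^2\le\frac2\theta\cdot\frac u2\cdot4\eta,$$

as required. □

The next result turns a bound on $v$ into a predictor. Conditioning repeatedly until little more is revealed is an idea used by [Raghavendra and Tan(2012)]. The square root potential is analogous to the Bhattacharyya parameter in [Arıkan(2009)].

**PROPOSITION 2.** *Fix $M$ and $\eta$, and suppose that $v\le\rho$ for every prior on $\mathcal C$. Then, for each integer $H\ge1$,*

$$r_{MH}(\mathcal C)\le\min\Big(4\rho+\sqrt q\,e^{-\eta H/8},\ \ \rho+\frac{2+\log q}{\eta H}\Big). \tag{11}$$

*Proof.* Fix a prior, and observe $H$ batches of $M$ runs. Let $\mathcal F_t$ be generated by the first $t$ batches. The posterior given $\mathcal F_t$ is again a prior on $\mathcal C$. Denote its associated quantities by $g_t$, $B_t$ and $\bar x_t$.

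For fixed $z$, $g_t(z)$ is a martingale, so $\sqrt{g_t(z)}$ is a supermartingale. If $z\notin B_t$, expanding the square in (4) gives the stronger bound

$$E\big[\sqrt{g_{t+1}(z)}\,\big|\,\mathcal F_t\big]\le(1-\eta/2)\sqrt{g_t(z)}.$$

Let $A(z)$ count the $t\in\{0,\dots,H-1\}$ with $z\notin B_t$. It follows that $E[\sqrt{g_H(z)}\,e^{\eta A(z)/2}]\le\sqrt{g_0(z)}$. A fresh run $Z=(J,X)$ has conditional density $g_H\le\sqrt{g_H}$ given $\mathcal F_H$. Therefore, for $y\ge0$,

$$P(A(Z)\ge y)\le e^{-\eta y/2}\int\sqrt{g_0}\le\sqrt q\,e^{-\eta y/2}. \tag{12}$$

By hypothesis, $E[(X-\bar x_t(J))^2\mathbf 1_{B_t}(Z)]\le\rho$ for each $t$. Let $\hat f(J)$ be a median of $\bar x_0(J),\dots,\bar x_{H-1}(J)$. At least $H/2$ indices satisfy $|X-\bar x_t(J)|\ge|X-\hat f(J)|$. If $A(Z)<H/4$, at least $H/4$ of them also satisfy $Z\in B_t$. Hence this predictor has mean square error at most $4\rho+P(A(Z)\ge H/4)$.

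The average of the $\bar x_t(J)$ has mean square error at most $\rho+EA(Z)/H$. Integrating the smaller of $1$ and the bound (12) gives $EA(Z)\le(2+\log q)/\eta$. So the right side of (11) bounds the Bayes risk of every prior.

Finally, the $[0,1]$-valued predictors form a convex, weakly compact subset of $L^2$ of the product reference measure. The average risk is convex and weakly lower semicontinuous in the predictor, and affine in the prior. Under these conditions, the minimax theorem of [Fan(1953)] equates the minimax risk with the supremum of the Bayes risks. □

## 3. A Finite Sample Bound for Confidence Intervals

We now show that a short valid interval forces $v$ to be small. As in [Low(1997)], the interval is turned into a test.

**PROPOSITION 3.** *Let $w$ be attainable on $\mathcal C$. Put $\Lambda=\min(\sqrt n,\,nw/\Delta)$, $M=3n$ and $\eta=10^{-4}/\Lambda$. Then $v\le10^4nw^2$ for every prior on $\mathcal C$.*

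*Proof.* Suppose that $v>10^4nw^2$, and put $\theta=4w/v$. Since $nw\ge1$, we have $\theta\le1/2$, $nv>10^4$ and $\Lambda\ge1$.

Compute the interval once from the $n$ runs in $W$ and once from $Z_1,\dots,Z_n$, with independent randomization. Let $Y$ indicate that the two intervals intersect and both have width at most $w$. Without perturbation, each interval is short and covers $\alpha(\Theta)$ with conditional probability at least $0.8$. So $E_0Y\ge0.64$.

If $b(\Theta)>v/2$, the perturbation moves the mean by more than $2w$. Then $Y=1$ forces one of the intervals to miss its own target. By validity, (9) and Markov's inequality,

$$E_\theta Y\le0.2+\frac{2}{\sqrt{nv}}+4\sqrt\eta\le0.26.$$

On the other hand, (6) gives $nu\theta\le8\Lambda$. Integrating (10) shows that

$$|E_\theta Y-E_0Y|\le\theta\sqrt{2nv}+8\sqrt{n\eta u\theta}\le0.04\sqrt2+0.08\sqrt8<0.29,$$

a contradiction. □

Apply the first bound in (11) with $H=\lfloor N/(3n)\rfloor$. This proves the following theorem, which is trivial when $H=0$.

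**THEOREM 1.** *For every $p$, every finite $\mathcal X\subset[0,1]$ and every $\mathcal C\subset\mathcal M$, if $w\ge1/n$ is attainable on $\mathcal C$ from $n$ runs, then*

$$r_N(\mathcal C)\le Knw^2+2\sqrt q\,\exp\Big(-\frac{N}{K\min(n^{3/2},\ n^2w/\Delta)}\Big)\qquad\text{for all }N. \tag{13}$$

When $N\ge Kn^{3/2}\log(qn)$, the last term is at most $2/n\le2nw^2$, and (3) follows. For slowly learnable classes, (2) and (3) determine the optimal width up to a constant. For example, $r_N(\mathcal C)\asymp(\log N)^{-\gamma}$ implies $w_n(\mathcal C)\asymp n^{-1/2}(\log n)^{-\gamma/2}$.

Theorem 1 also limits the number of integrands on which one procedure can do well. Let $\mathcal X=\{0,1\}$. Suppose that $\mathcal C$ contains $e^{\mathcal H}$ laws of the form $X=f(J)$, and that any two of these $f$ differ with probability at least $d>0$. For fixed $J_1,\dots,J_N$, a predictor returns at most $2^N$ functions. Each is at squared $L^2(p)$ distance less than $d/4$ from at most one $f$. So $r_N(\mathcal C)\ge d/8$ whenever $2^{N+1}\le e^{\mathcal H}$, and (13) yields

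$$w_n(\mathcal C)\ge c_d\min\big(n^{-1/2},\ \mathcal H/n^2\big), \tag{14}$$

with $c_d>0$ depending only on $d$. Width $o(n^{-1/2})$ thus requires $\mathcal H=o(n^{3/2})$.

These bounds apply to ordinary numerical integration, with $J$ uniform on $[0,1]$, even if validity is demanded only for laws $X=f(J)$. Given $P\in\mathcal M$, let $f(j)$ be the quantile of $P(j,\cdot)$ at level $U_{\lceil kj\rceil}$, where $U_1,\dots,U_k$ are iid uniform. As $k\to\infty$, the law of $n$ runs from this random $f$ tends to $P^n$ in total variation, and $\int f\,dp\to\alpha(P)$ in probability. Since the interval is closed, validity extends to $P$.

## 4. Sharp Asymptotic Constants

Variance reductions in practice are often by a modest factor, so the constant in (3) matters. We now let $p$, $\mathcal X$ and $\mathcal C$ depend on $n$, where $n\to\infty$ along any sequence.

**THEOREM 2.** *Suppose that $N_n/(n^{3/2}\log q_n)\to\infty$, and put $r=\limsup_n r_{N_n}(\mathcal C_n)$.*

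*(a) Let $0<\delta<1$ and $P(|N(0,1)|\le z_\delta)=1-\delta$. If intervals $I_n$ satisfy*

$$\liminf_n\inf_{P\in\mathcal M_n}P(\alpha\in I_n)\ge1-\delta,\qquad\inf_{P\in\mathcal C_n}P\big(|I_n|\le2c/\sqrt n\big)\to1,$$

*then $c\ge z_\delta\sqrt r$.*

*(b) Let estimators $T_n$ satisfy $nE_P(T_n-\alpha)^2\le C<\infty$ for all $n$ and all $P\in\mathcal M_n$. Put*

$$\kappa=\limsup_n\sup_{P\in\mathcal C_n}nE_P(T_n-\alpha)^2.$$

*If $\kappa=0$, then $r=0$. If each $T_n$ is unbiased on $\mathcal M_n$, then $\kappa\ge r$.*

*Proof.* We may assume that $r>0$. We show that the problem contains a Gaussian location problem with variance at least $r$.

Put $\omega^3=N_n/(n^{3/2}\log q_n)$, $M=\lceil\omega n\rceil$, $\eta=1/(\omega\sqrt n)$ and $H=\lfloor N_n/M\rfloor$. Then $\eta H/\log q_n\to\infty$. By the second bound in (11), there are priors on $\mathcal C_n$ for which, along a subsequence, $v\to v_*\ge r$.

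Write $E^\ell$ for $E_\theta$ at $\theta=\ell/\sqrt n$. Let $\bar X_W$ and $\bar s_W$ be the averages of the output and of $s$ over the runs in $W$. Define the statistic

$$V=n^{-1/2}\sum_{k\le n}\big(s(Z_k)-\bar s_W\big).$$

We have $|s_\theta-s|\le2\theta$, and $\int s\Theta_\theta=\int s\Theta+\theta b(\Theta)$ by (8). Hence, by (9),

$$E^\ell\big|n^{-1/2}G-(V-\ell v)\big|\le2\theta+\sqrt{n/(M-2n)}+\ell\,E|b(\Theta)-v|\to0,$$

uniformly for $\ell$ in any bounded interval $[0,\ell_1]$. In particular, $V$ is tight for each $\ell$. Since $\eta\sqrt n\to0$, (10) now gives

$$\Big|\frac{d}{d\ell}E^\ell Y-E^\ell[Y(V-\ell v)]\Big|\le\varepsilon_n(\ell)\sup|Y|,\qquad\int_0^{\ell_1}\varepsilon_n(\ell)\,d\ell\to0,$$

with $\varepsilon_n$ independent of $Y$.

Fix $R<\infty$, and let $|Y|\le1$ with $Y=0$ on $\{|V|>R\}$. Differentiate

$$E^\ell\big[Y\exp\big((\ell_1-\ell)V-(\ell_1^2-\ell^2)v/2\big)\big]$$

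in $\ell$. The derivative of the exponential cancels the term $V-\ell v$. Integrating over $[0,\ell_1]$, we obtain

$$E^{\ell_1}Y-E^0\big[Ye^{\ell_1V-\ell_1^2v/2}\big]\to0. \tag{15}$$

Also, (8), (9) and $0\le b\le1$ imply that, under $E^\ell$,

$$\sqrt n\big(\alpha(\Theta_\theta)-\bar X_W\big)\to\ell v_*\quad\text{in mean square}. \tag{16}$$

Compute $T_n$ from $Z_1,\dots,Z_n$, taking it to be the midpoint of $I_n$ in case (a). Put $U=\sqrt n(T_n-\bar X_W)$, regarded as an element of $[-\infty,\infty]$. Along a further subsequence, the law of $(U,V)$ at $\ell=0$ converges to some $Q_0$. By (15) and tightness, its law at each $\ell\ge0$ converges to the probability measure

$$dQ_\ell=e^{\ell V-\ell^2v_*/2}\,dQ_0.$$

Each $Q_\ell$ has mass one, which identifies the Laplace transform of $V$ under $Q_0$. Therefore $V$ is $N(\ell v_*,v_*)$ under $Q_\ell$. Moreover, the conditional law of $U$ given $V$ does not depend on $\ell$.

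For (a), (15) and tightness show that $|I_n|\le2c/\sqrt n$ with probability tending to one for every $\ell$. Coverage and (16) then give $Q_\ell(|U-\mu|\le c)\ge1-\delta$, where $\mu=\ell v_*$. Integrate this over $\mu\in[0,A]$. For fixed $(U,V)$, the $N(\mu,v_*)$ density at $V$, integrated over $|\mu-U|\le c$, is at most $P(|N(0,v_*)|\le c)$. Values $V\notin[0,A]$ contribute at most $E|N(0,v_*)|$ in total. So

$$(1-\delta)A\le A\,P(|N(0,v_*)|\le c)+\sqrt{v_*}.$$

Letting $A\to\infty$ gives $c\ge z_\delta\sqrt{v_*}$.

For (b), Fatou's lemma and (16) give $E_{Q_0}U^2\le\kappa$ and $E_{Q_\ell}(U-\ell v_*)^2\le C$. If $\kappa=0$, then $U=0$ almost surely under every $Q_\ell$. This forces $(\ell v_*)^2\le C$ for all $\ell$, which is impossible.

If the $T_n$ are unbiased, uniform integrability gives $E_{Q_\ell}U=\ell v_*$. By the Cauchy–Schwarz inequality,

$$(\ell v_*)^2=\Big(E_{Q_0}\Big[U\Big(\frac{dQ_\ell}{dQ_0}-1\Big)\Big]\Big)^2\le\kappa\big(e^{\ell^2v_*}-1\big).$$

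Letting $\ell\downarrow0$ gives $\kappa\ge v_*\ge r$. □

Neither constant can be improved. If $\mathcal C$ is a single law, then $r=\sigma^2$, and using its stratum means as a fixed control variate gives $\kappa=r$. The corresponding normal interval, with any fixed positive number added to the sample standard deviation, is uniformly asymptotically valid. It attains any $c>z_\delta\sqrt r$.

Part (b) also combines with the counting argument before (14). An estimator of a probability, biased or not, whose mean square error is uniformly $O(1/n)$ can have mean square error uniformly $o(1/n)$ on at most $\exp(O(n^{3/2}))$ indicator functions with a fixed pairwise separation.

## 5. Application to Antithetic Strata

Take $\mathcal X=\{0,1\}$, and index the strata by the nonzero integers, with $p_i=p_{-i}$. Let $\mathcal A$ consist of the laws $X=f(J)$ with $f(i)+f(-i)=1$ for all $i$. Antithetic sampling would be exact on $\mathcal A$. Here, however, the runs are iid, and the procedure may not assume that $P\in\mathcal A$. We have

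$$r_N(\mathcal A)=\frac14\sum_ip_i(1-2p_i)^N. \tag{17}$$

Predicting $1/2$ on unvisited pairs attains (17). This rule is Bayes when $f(1),f(2),\dots$ are independent fair bits.

For $\tau>0$, put $\pi(\tau)=\sum_{i:p_i<\tau}p_i$.

**THEOREM 3.** *For every symmetric $p$ and every $n\ge2$, up to absolute constant factors,*

$$w_n(\mathcal A)\asymp\frac1n+\inf_{\tau>0}\Big(\frac1{n^2\tau}+\sqrt{\frac{\pi(\tau)}n}\Big).$$

*Proof.* Fix $\tau$. Let $\psi(z,z')=(x+x'-1)/(2p_j)$ if $j'=-j$ and $p_j\ge\tau$, and let $\psi=0$ otherwise. Call a pair of runs with $\psi\ne0$ a *violation*. For any $P\in\mathcal M$,

$$E\psi(Z_1,Z_2)=\sum_{i:p_i\ge\tau}p_i\big(E[X|J=i]-\tfrac12\big).$$

Put $\epsilon=E|\psi(Z_1,Z_2)|$. Then $E\psi^2\le\epsilon/(2\tau)$ and $E[\,|\psi|\mid Z_1]\le1/2$.

For a symmetric kernel $\chi$, let $U_k(\chi)$ be its average over all pairs among $k\ge2$ runs. The variance formula for U-statistics ([Serfling(1980)], Section 5.2) gives

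$$\mathrm{Var}\,U_k(\chi)\le\frac4kE\big(E[\chi|Z_1]\big)^2+\frac{2E\chi^2}{k(k-1)}.$$

Apply this to $\psi$ and to $|\psi|$, using Chebyshev's inequality in the second case. With $d_k\triangleq2/k+2/(k^2\tau)$, we obtain

$$\mathrm{Var}\,U_k(\psi)\le\epsilon d_k,\qquad\epsilon\,P(\text{no violation among }k\text{ runs})\le d_k. \tag{18}$$

If the $n$ runs contain a violation, report the sample mean plus or minus $\sqrt{8/n}$. Otherwise, report

$$\frac{1-\pi(\tau)}2+\frac1n\sum_{k=1}^nX_k\mathbf 1(p_{J_k}<\tau)\ \pm\ \Big(30d_n+\sqrt{30\pi(\tau)/n}\Big).$$

Coverage can fail in three ways. The first interval may miss. There may be no violation although $\epsilon>30d_n$. Or the displayed average may deviate from its mean by more than $\sqrt{30\pi(\tau)/n}$. Each has probability at most $1/30$, by (18) or Chebyshev's inequality. So the interval is valid. Violations never occur on $\mathcal A$, which proves the upper bound.

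For the lower bound, let $w$ be attainable. Take $\eta$ as in Proposition 3, and put $\tau=\eta/(6n)$. Use the prior under which $f(1),\dots,f(k)$ are independent fair bits and $f(k+1),f(k+2),\dots$ are fixed. If $|i|\le k$ and $p_i<\tau$, then $3n$ runs visit $\{i,-i\}$ with probability less than $\eta$. Hence $(i,0)$ and $(i,1)$ both lie in $B$, and stratum $i$ contributes $p_i/4$ to $v$. Letting $k\to\infty$, Proposition 3 gives $\pi(\tau)\le4\cdot10^4nw^2$. Since also $1/(n^2\tau)\le6\cdot10^4w$, the proof is complete. □

Consider power-law strata, as in Example 1 of [Zheng and Glynn(2017)]. Let $p_i\propto|i|^{-\nu}$ with $\nu>1$, and put $\gamma=1-1/\nu$. Then $r_N(\mathcal A)\asymp N^{-\gamma}$, so (2) gives width $O(n^{-(1+\gamma)/2})$. Theorem 3 gives the strictly faster rate

$$w_n(\mathcal A)\asymp n^{-(1+2\gamma)/(2+\gamma)}.$$

For $\nu=2$, the two rates are $n^{-3/4}$ and $n^{-4/5}$. Taking $N\asymp n^2w\log n$ in (13) shows that no class with $\mathcal X=\{0,1\}$ and $r_N\asymp N^{-\gamma}$ improves on $\mathcal A$ by more than a logarithmic factor.

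We turn to point estimators. Call an estimator *linear* if it has the form $c_0+\sum_kc_kX_k$, with coefficients depending on $J_1,\dots,J_n$. This includes the post-stratified estimator, its unbiased modification, and least squares control variates.

**THEOREM 4.** *Let $\mathcal X=\{0,1\}$, and let $p$ be uniform on the $m$ strata $\pm1,\dots,\pm m/2$, where $m/n\to\infty$.*

*(a) If $m=O(n^{3/2})$, there is an estimator $T_n$, unbiased on $\mathcal M$, whose variance is uniformly $O(1/n)$ on $\mathcal M$ and zero on $\mathcal A$. If $m=o(n^{3/2})$, it can be chosen so that $n\,\mathrm{Var}\,T_n\le\mathrm{Var}\,X+o(1)$ uniformly on $\mathcal M$.*

*(b) Any linear estimator whose mean square error is uniformly $O(1/n)$ on $\mathcal M$ has worst-case mean square error at least $(1/4-o(1))/n$ on $\mathcal A$. Asymptotically, this is no better than the sample mean.*

*Proof.* (a) Take $\tau=1/m$, and use the first $k$ runs as a pilot. If the pilot contains no violation, let $T_n=1/2+U_{n-k}(\psi)$, computed from the remaining runs. Otherwise, let $T_n$ be their sample mean. Both choices are unbiased given the pilot. By (18),

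$$\mathrm{Var}\,T_n\le\frac{\mathrm{Var}\,X}{n-k}+d_kd_{n-k}. \tag{19}$$

On $\mathcal A$, $T_n=1/2$. For $k\le n/2$, the last term of (19) is $O(m^2/(kn)^2)$. The first claim follows with $k=\lfloor n/2\rfloor$. For the second, choose $k=o(n)$ with $k\sqrt n/m\to\infty$.

(b) The laws $X\equiv0$ and $X\equiv1$ show that $E\sum_{k\ge1}c_k\to1$. Taking $X$ to be a fair bit independent of $J$ shows that $E\sum_{k\ge1}c_k^2=O(1/n)$.

Call run $k$ isolated if no other run falls in $\{J_k,-J_k\}$. On average, at most $2n^2/m$ runs are not isolated. By the Cauchy–Schwarz inequality, their expected total absolute weight is $O(\sqrt{n/m})\to0$. The isolated runs therefore have expected total weight $1+o(1)$, and expected sum of squared weights at least $(1-o(1))/n$.

Under the uniform prior on $\mathcal A$, given the strata, the isolated outputs are independent fair bits, independent of the other outputs. The average mean square error is thus at least $(1/4-o(1))/n$. □

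In this setting, (17) reads $r_N(\mathcal A)=\frac14(1-2/m)^N$. Choosing $m\asymp n^{3/2}$ shows that Theorem 2(b) fails for every $N_n=O(n^{3/2})$. If $N_n=o(n^{3/2})$, choose $m$ with $\max(n,N_n)\ll m\ll n^{3/2}$. The interval of Theorem 3 then shows that (3) and Theorem 2(a) fail as well. So the exponent $3/2$ is exact.

For a numerical illustration, take $n=10^8$, $m=10^{10}$ and $k=n/5$. The best predictor based on $n$ runs leaves 98% of the variance unexplained in the worst case over $\mathcal A$. Yet $T_n$ has variance zero on $\mathcal A$, and (19) gives $n\,\mathrm{Var}\,T_n\le1.25\,\mathrm{Var}\,X+0.016$ for every law.

## 6. An Example with Many Output Values

Theorem 1 charges a factor of order $b$ for $b$-bit output. We have not determined the best dependence on $q$, but some dependence is necessary. Low-order digits can certify the leading digit without helping to predict it. The construction adapts verifiable secret sharing ([Ben-Or, Goldwasser and Wigderson(1988)]) and low-degree testing ([Arora and Safra(1998)]).

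**Example 1.** *For every $n\ge2$ and every $N$, there are $p$, a finite $\mathcal X\subset[0,1]$ and a class $\mathcal C$ with $w_n(\mathcal C)\le60/n$ and $r_N(\mathcal C)\ge1/32$.*

Choose an odd $d>N$. Let $\mathbb F$ be the field with $2^k$ elements, where $k$ is large, and let $\mathrm{Tr}:\mathbb F\to\{0,1\}$ be its trace. Let $J$ be uniform on $\mathbb F\setminus\{0\}$. An output encodes a bit $y$ and a polynomial $h$ of degree less than $d$. Its value is $y/2$ plus an injective code for $h$ in $[0,1/(4n)]$.

A run $(j,y,h)$ is *well formed* if $y=\mathrm{Tr}(j^d+h(0))$. Two runs *agree* if both are well formed and $h(j')=h'(j)$. Let $\mathcal C$ consist of the laws whose runs are well formed with $h=F(j,\cdot)$, where $F$ is a symmetric polynomial of degree less than $d$ in each variable.

Form $\lfloor n/2\rfloor$ disjoint pairs of runs. Report $1/4\pm30/n$ if every pair agrees, and $[0,1]$ otherwise. On $\mathcal C$, every pair agrees. To check validity, let $\epsilon$ be the probability that two independent runs disagree. If $\epsilon>7/n$, every pair agrees with probability at most $e^{-7/3}<0.1$.

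Suppose that $\epsilon\le7/n$. For large $k$, the strata of $4d$ independent runs are distinct with probability at least $1/2$. So there are $4d$ reference runs, in distinct strata, with which a fresh run disagrees at average rate at most $2\epsilon$. With probability at least $1-8\epsilon$, it agrees with at least $3d$ of them. Group such runs according to the set of references with which they agree. Discard the groups that meet fewer than $d$ strata. These have total probability at most $d\,2^{4d}/(2^k-1)$.

For a remaining group, choose $d$ of its references $(j_l,y_l,h_l)$. Interpolate a polynomial $F$, of degree less than $d$ in each variable, with $F(\cdot,j_l)=h_l$. Each member of the group has $h=F(j,\cdot)$, since the two polynomials coincide at $d$ points. For the same reason, every other reference of the group satisfies $h_l=F(\cdot,j_l)$. Any two groups share at least $2d$ references, so all have the same $F$.

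Thus $y=\mathrm{Tr}(J^d+F(J,0))$, except with probability $56/n+o(1)$ as $k\to\infty$. Since $d$ is odd, Weil's bound ([Lidl and Niederreiter(1997)], Theorem 5.38) gives

$$\Big|\sum_{j\in\mathbb F}(-1)^{\mathrm{Tr}(j^d+F(j,0))}\Big|\le(d-1)2^{k/2}.$$

Hence $|\alpha-1/4|\le30/n$ for large $k$, and the interval is valid.

Finally, let $F$ be uniform among the symmetric polynomials above, and put $\phi(t)=\prod_{l\le N}(t-J_l)$. Adding a multiple of $\phi(t)\phi(t')$ to $F(t,t')$ leaves the $N$ training runs unchanged. If $J$ is a new stratum, such additions shift $F(J,0)$ through all of $\mathbb F$. So $y$ is conditionally a fair bit. Outputs with different bits differ by at least $3/8$. For large $k$, therefore,

$$r_N(\mathcal C)\ge\Big(\frac3{16}\Big)^2\Big(1-\frac N{2^k-1}\Big)\ge\frac1{32}.$$

## References

[Arıkan(2009)] Arıkan, E. (2009) Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inform. Theory* 55(7):3051–3073.

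[Arora and Safra(1998)] Arora, S., Safra, S. (1998) Probabilistic checking of proofs: A new characterization of NP. *J. ACM* 45(1):70–122.

[Ben-Or, Goldwasser and Wigderson(1988)] Ben-Or, M., Goldwasser, S., Wigderson, A. (1988) Completeness theorems for non-cryptographic fault-tolerant distributed computation. *Proc. 20th ACM STOC*, 1–10.

[Dalalyan, Golubev and Tsybakov(2006)] Dalalyan, A.S., Golubev, G.K., Tsybakov, A.B. (2006) Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* 34(1):169–201.

[Fan(1953)] Fan, K. (1953) Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39(1):42–47.

[Goldreich and Ron(2016)] Goldreich, O., Ron, D. (2016) On sample-based testers. *ACM Trans. Comput. Theory* 8(2).

[Klaassen(1987)] Klaassen, C.A.J. (1987) Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* 15(4):1548–1562.

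[Lidl and Niederreiter(1997)] Lidl, R., Niederreiter, H. (1997) *Finite Fields.* 2nd edition, Cambridge University Press.

[Low(1997)] Low, M.G. (1997) On nonparametric confidence intervals. *Ann. Statist.* 25(6):2547–2554.

[Maurer and Pontil(2009)] Maurer, A., Pontil, M. (2009) Empirical Bernstein bounds and sample variance penalization. *Proc. 22nd Conference on Learning Theory.*

[Mou, Wainwright and Bartlett(2022)] Mou, W., Wainwright, M.J., Bartlett, P.L. (2022) Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. *arXiv:2209.13075.*

[Novak(1988)] Novak, E. (1988) *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Lecture Notes in Mathematics 1349, Springer.

[Oates, Girolami and Chopin(2017)] Oates, C.J., Girolami, M., Chopin, N. (2017) Control functionals for Monte Carlo integration. *J. Roy. Statist. Soc. B* 79(3):695–718.

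[Portier and Segers(2019)] Portier, F., Segers, J. (2019) Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56(4):1168–1186.

[Raghavendra and Tan(2012)] Raghavendra, P., Tan, N. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM-SIAM SODA*, 373–387.

[Robins and Ritov(1997)] Robins, J.M., Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16:285–319.

[Serfling(1980)] Serfling, R.J. (1980) *Approximation Theorems of Mathematical Statistics.* John Wiley & Sons.

[Zheng and Glynn(2017)] Zheng, Z., Glynn, P.W. (2017) A CLT for infinitely stratified estimators, with applications to debiased MLMC. *ESAIM: Proceedings and Surveys* 59:104–114.
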